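# Is Deeper Better? The High-Rate Limits of Nested Scales for Gaussian Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Microscaling formats increasingly stack several shared scales on top of each element. We determine what each level is worth for i.i.d. Gaussian tensors, under mean squared error and fixed-length storage. At a large budget of $R$ bits per element, scales included, the best format with $k$ nested levels misses the Shannon bound by $R^{-(2-2^{1-k})}$ bits, up to a factor $O(\log^4 R)$. The exponents are thus $1, 3/2, 7/4,\dots$, and no depth improves on the order $R^{-2}$. The lower bound holds for every element grid, every choice of positive scales and block sizes, and every encoder. The matching construction uses a purpose-built grid and a least-squares search over the scales. For fixed $k$, attaining the optimal exponent forces the block sizes $R, R^{3/2}, R^{7/4},\dots$, up to factors $R^{o(1)}$. The quadratic barrier is caused by nesting: two layers of scales whose blocks cross each other attain a gap of $2^{-\Omega(R)}$. These results describe growth in $R$, and their constants are too large to rank present 4-bit formats.

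## 1 Introduction

A microscaling format stores a tensor as short element codes together with scales shared by blocks of elements. Many recent designs use more than one scale per element. VS-Quant (Dai et al., 2021) and shared microexponents (Rouhani et al., 2023) have two levels, HiFloat4 (Luo et al., 2026) has three, and NVFP4 combines a block scale with a per-tensor scale. A designer must therefore decide how many levels to use and how fine each should be.

Fasoli et al. (2026) showed that intuition is unreliable on both points. In language models and in a Gaussian model of their weights, they found that smaller blocks can increase the error. They also found that one more exponent bit in the block scale can replace the per-tensor scale. Schaefer and Tabak (2026) then observed that a better scale selection removes the first anomaly. These comparisons let storage grow as blocks shrink, and they treat the upper scale as a source of dynamic range. They leave open which hierarchy is best at equal storage, and whether an upper level has any value once range is no longer a concern.

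We answer both questions in the Gaussian model at high rate. There are three contributions.

- **The value of each level.** With $k$ nested levels and freely chosen grids, the least gap to the Shannon bound is $R^{-(2-2^{1-k})}$, up to a polylogarithmic factor and uniformly in $k$.
- **A rule for block sizes.** Up to logarithmic factors, a bounded number of levels can cooperate when a scale above blocks of size $N$ spans at most $R\sqrt N$ elements. Beyond that span they cannot. This fixes the optimal block sizes and shows that a per-tensor scale on a large tensor does not improve the optimal exponent.
- **A way past the barrier.** Every nested format has a gap of order at least $R^{-2}$, whereas two non-nested layers attain an exponentially small gap at large $R$.

## 2 Background

### 2.1 Layered and nested formats

We write $\log$ for the binary logarithm. The symbols $c,C,R_0$ denote positive absolute constants, whose values may change between statements. Mutual information and relative entropy are in nats.

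A *$k$-layer format* on $n$ elements consists of a finite element grid $\mathcal G\subset\mathbb R$, finite scale sets $\mathcal S_1,\dots,\mathcal S_k\subset(0,\infty)$, and $k$ partitions of the elements. The blocks of the $l$-th partition have size $N_l$, and each stores a scale from $\mathcal S_l$. Element $i$ stores $q_i\in\mathcal G$ and is reconstructed as

$$\hat x_i=q_i\,s_1(i)\cdots s_k(i),$$

where $s_l(i)$ is the scale of its block in layer $l$. The format *fits the budget* $R$ if

$$\log|\mathcal G|+\sum_{l=1}^k\frac{\log|\mathcal S_l|}{N_l}\le R .$$

The format is *nested* if $1<N_1<\dots<N_k$ and each block is a union of blocks of the preceding layer. We then call the layers *levels*, set $N_0=1$, and take $n=N_k$. Longer tensors are handled one top-level block at a time.

An encoder is any rule, possibly randomized, that selects all scales and element codes from the input. For $X\sim\mathcal N(0,I_n)$, define the distortion and the *gap* by

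$$D=\frac1n\,\mathbb E\|X-\hat X\|^2,\qquad \Gamma=R-\frac12\log\frac1D .$$

Shannon's bound states that $\Gamma\ge0$. Let $\Gamma_k(R)$ be the infimum of $\Gamma$ over all encoders and all nested formats that fit $R$ and have at most $k$ levels. We also write $r=R\ln2$ and $\gamma=\Gamma\ln 2$, so that $D=e^{2\gamma-2r}$.

### 2.2 Recent work on shared scales

Cook et al. (2025) and Gupta et al. (2026) reduce the error by trying several scales for each block. Egiazarian et al. (2026) analyze the selection of one of several grids per block. Ordentlich and Polyanskiy (2026) compare absmax formats with information-theoretic limits at high rate. Zadeh and Constantinides (2026) bound the worst-case angular error of a grid with one free scale. We know of no published bound that determines how the gap depends on the number of levels.

Two classical results serve as benchmarks. The best fixed-rate scalar quantizer has a gap tending to about $0.72$ bits (Gray and Neuhoff, 1998). Unstructured codes of length $N$ for finite sources have redundancy of order $(\log N)/N$ (Zhang et al., 1997).

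Our proofs draw on several known ideas.

- The lower bound uses the $\sqrt N$ fluctuations known as source dispersion (Ingber and Kochman, 2011; Kostina and Verdú, 2012). It also uses the principle that good codes imitate the optimal joint distribution (see Kostina and Verdú, 2015).
- The construction uses dithering (Ziv, 1985) and the idea of trying dithers until the error has a prescribed shape (Ling and Li, 2024). Its second-moment method resembles the one used for sparse-graph codes (Martinian and Wainwright, 2006).
- Comparing the fluctuations inside a region with the capacity of its boundary follows Imry and Ma (1975).
- The recursion behind the exponents $2-2^{1-k}$ also occurs in batched bandits (Perchet et al., 2016).

## 3 Microscaling with deeper hierarchies

### 3.1 Expected dependency on depth

One might expect upper levels to be useless for i.i.d. data of known variance. Different blocks have no common magnitude to factor out, and a product of nested scales is still a single number on each finest block.

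This argument overlooks how a fixed budget is spent. Describing $N$ Gaussian values with the ideal error distribution takes about $NR\pm\sqrt N$ bits, whereas the block owns a fixed number of bits. A parent scale can absorb the difference, because the encoder may choose it to favor whichever children need help. However, only about $R$ bits of a scale have a visible effect on the error. A parent can therefore serve about $R/\sqrt N$ children, which together contain $R\sqrt N$ elements. The results below make this count rigorous.

### 3.2 Actual dependency on depth and block size

Let $\alpha_l=2-2^{1-l}$. Thus $\alpha_0=0$ and $\alpha_l=1+\alpha_{l-1}/2$.

**Theorem 1.** *For every $k\ge1$,*

$$c\,R^{-\alpha_k}\ \le\ \Gamma_k(R)\ \le\ C(\ln R)^4\,R^{-\alpha_k}.$$

*The lower bound holds for all $R\ge1$ and the upper bound for all $R\ge R_0$.*

Theorem 1 follows from a statement about prescribed block sizes.

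**Theorem 2.** *Fix nested block sizes $N_1,\dots,N_k$, and set $N_{k+1}=\infty$.*

*(a) Let $R\ge1$. Suppose that, for some $l\in\{0,\dots,k\}$,*

$$N_{l+1}\ge C\,(R+\log N_l)\sqrt{N_l}. \tag{1}$$

*Then every format with these block sizes that fits $R$ has $\Gamma\ge c/N_l$, under every encoder.*

*(b) Let $R\ge R_0$ and $N_1\ge(\ln R)^2$. Suppose that*

$$N_l\le\frac{R}{12k\ln R}\sqrt{N_{l-1}}\qquad(1\le l\le k). \tag{2}$$

*Then some format with these block sizes fits $R$ and has $\Gamma\le C(\ln R)/N_k$ under least-squares encoding.*

With one level, part (a) gives $\Gamma\ge c/N_1$ always, and $\Gamma\ge c$ when $N_1\ge CR$. Part (b) gives $\Gamma=O((\ln R)^2/R)$ for a block size of order $R/\ln R$. At equal storage, the best block size is therefore $R$ up to logarithmic factors. The same conclusion extends to every level.

**Corollary 3.**

*(a) Fix $k$ and let $R\to\infty$. Nested $k$-level formats that fit $R$ and have $\Gamma\le R^{-\alpha_k+o(1)}$ satisfy $N_l=R^{\alpha_l+o(1)}$ for every $l\le k$.*

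*(b) For $R\ge1$, a nested $k$-level format that fits $R$ and has $N_k\ge CR^2$ satisfies $\Gamma\ge cR^{-\alpha_{k-1}}$.*

| Nested levels | Least gap | Block sizes |
|---|---|---|
| 1 | $R^{-1}$ | $R$ |
| 2 | $R^{-3/2}$ | $R,\ R^{3/2}$ |
| 3 | $R^{-7/4}$ | $R,\ R^{3/2},\ R^{7/4}$ |
| unrestricted | $R^{-2}$ | up to $R^2$ suffices |

*Table 1: Optimal nested formats for Gaussian data as $R\to\infty$, omitting factors $R^{o(1)}$.*

Section 4 proves Theorem 2. Appendix C derives Theorem 1 and Corollary 3 from it.

## 4 Theoretical framework

### 4.1 Error distribution of a near-optimal format

Write $Y=\hat X$ and $Z=(X-Y)/\sqrt D$. Since $Y$ takes at most $e^{nr}$ values,

$$\mathrm{KL}\big(P_{Y,Z}\,\big\|\,P_Y\otimes\mathcal N(0,I_n)\big)
=\frac n2\ln(2\pi eD)-h(X\mid Y)
=I(X;Y)+\frac n2\ln D\le n\gamma .$$

For a set $W$ of coordinates, let $\Delta_W$ be the same divergence computed for $(Y_W,Z_W)$. Given $Y$, the reference law is a product over coordinates. Superadditivity of relative entropy with respect to a product law, followed by data processing, gives

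$$\sum_W\Delta_W\le n\gamma \tag{3}$$

for any family of disjoint sets $W$.

A small gap thus makes the error nearly Gaussian on most short windows. The next lemma, proved in Appendix A, shows that this requires the scale above the window to carry information about it.

**Lemma 4.** *There are absolute constants $p\in(0,1/10)$ and $\ell_0\in\mathbb N$ with the following property. Let $\ell\ge\ell_0$, $R\ge1$ and $D=e^{2\gamma-2r}$, where $0\le\gamma\le1/\ell$. Let $X\sim\mathcal N(0,I_\ell)$ and $Y=sV$, where $s>0$ is random and $V$ takes values in a fixed set of at most $e^{\ell r}$ vectors. Put*

$$Z=\frac{X-Y}{\sqrt D},\qquad P=\lceil6\ell\,2^R\rceil,\qquad J=\lfloor P\cdot\operatorname{frac}(\log s)\rfloor .$$

*If $\mathrm{KL}(P_{Y,Z}\,\|\,P_Y\otimes\mathcal N(0,I_\ell))\le2p^2$, then $I(X;J)\ge p\sqrt\ell/2$.*

The variable $J$ has at most $P$ values, however precise or wide-ranging the scale sets are.

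### 4.2 How many blocks one scale can serve

*Proof of Theorem 2(a).* If $l=k$, append a level with scale set $\{1\}$ and a block size large enough for (1), and encode the original blocks independently. This changes neither the rate nor the distortion, so we may assume $l<k$.

Let $\ell=N_l\lceil\ell_0/N_l\rceil$. Then $\ell_0\le\ell\le\ell_0N_l$. Either $\ell=N_l$ or $\ell<2\ell_0$, so (1) with $C\ge2\ell_0$ ensures $\ell\le N_{l+1}$.

In each block of level $l+1$, choose $\lfloor N_{l+1}/\ell\rfloor\ge N_{l+1}/(2\ell)$ disjoint windows of length $\ell$, each a union of blocks of level $l$. On such a window, $Y_W=sV_W$. Here $s$ is the product of the scales above level $l$. The vector $V_W$ is determined by the element codes and the lower scales, so it has at most $e^{\ell r}$ possible values.

All windows in one block of level $l+1$ share $s$, and hence share the variable $J$ of Lemma 4. Their inputs are independent, so

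$$\sum_{W\text{ in the block}}I(X_W;J)\le H(J)\le\ln P. \tag{4}$$

By (3) and (4), the averages of $\Delta_W$ and $I(X_W;J)$ over all windows are at most $2\ell\gamma$ and $2\ell\ln P/N_{l+1}$. Markov's inequality gives a window with

$$\Delta_W\le6\ell\gamma,\qquad I(X_W;J)\le\frac{6\ell\ln P}{N_{l+1}} .$$

Suppose that $\gamma\le p^2/(3\ell)$. Lemma 4 then applies to this window and yields

$$N_{l+1}\le\frac{12}{p}\sqrt\ell\,\ln P\le C'(R+\log N_l)\sqrt{N_l}$$

with an absolute constant $C'$. This contradicts (1) when $C>C'$. Hence $\gamma>p^2/(3\ell_0N_l)$. ∎

### 4.3 Scales as independent rounding trials

For the upper bounds, we build an element grid on which different total scales produce independent rounding errors. What remains is a condition on the partitions, which we state for arbitrary layers.

Give each block of layer $l$ a digit in $\{0,\dots,K_l-1\}$, and call an assignment of all digits a *labeling*. Set

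$$U=\prod_lK_l,\qquad \beta=\sum_l\frac{\ln K_l}{N_l},\qquad \eta=\frac1{R^2n^3e^{2\beta}} .$$

Thus $\beta$ is the storage spent on scales, in nats per element. For two independent uniform labelings, let $A$ be the set of elements whose $k$ digits all agree. For $x,z\in\mathbb R^n$, define

$$m=\frac{\|x\|^2-n}{2n}+\frac2n\ln\frac1\eta,\qquad f_i=\frac{x_i^2-z_i^2}{2}-m,$$

$$\Phi=\mathbb E_A\Big[\mathbf 1_{A\ne\emptyset}\prod_{i\in A}e^{\beta+f_i}\Big].$$

Call $(x,z)$ *balanced* if

$$\max_i|z_i|\le e^{\beta-m}\qquad\text{and}\qquad\Phi\le\eta^2+3e^{\sum_if_i}. \tag{5}$$

**Proposition 5.** *Let $R\ge R_0$, $n\ge\ln R$, $U\le e^{r/8}$ and $\eta\ge e^{-r/8}$. Suppose that two independent standard Gaussian vectors are balanced with probability at least $1-\eta^2$. Then some format with the given partitions and $|\mathcal S_l|=K_l$ fits $R$ and, under least-squares encoding, has*

$$\Gamma\le\frac{C}{n}\ln\frac1\eta .$$

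The full derivation is in Appendix B.

### 4.4 Passing the excess up the hierarchy

We give each block below the top fewer scale bits than it is likely to need, by a margin slightly larger than its fluctuations. It then wastes none of them, and its parent covers the shortfall.

*Proof of Theorem 2(b).* Let $\mu=\ln R$, and define

$$T_l=\mu\big(N_l-\sqrt{N_l}\big)\quad(0\le l<k),\qquad T_k=\mu N_k,$$

$$B_l=T_l-\frac{N_l}{N_{l-1}}T_{l-1},\qquad K_l=\lfloor e^{B_l}\rfloor .$$

Since $N_l\ge2N_{l-1}$ and $N_1\ge\mu^2$, condition (2) gives

$$0.4\mu^2\le B_l\le\frac{\mu N_l}{\sqrt{N_{l-1}}}\le\frac R{12k}.$$

Hence $U\le e^{r/8}$. Iterating (2) gives $n\le(R/12)^2$.

The scales inside a block of level $l$, its own included, occupy at most $T_l$ nats. There are at most $n$ blocks in total, and rounding $K_l$ down loses at most $2e^{-0.4\mu^2}$ nats on each. For large $R$ we therefore have

$$n\mu-1\le n\beta\le n\mu,\qquad \eta\ge R^{-10}\ge e^{-r/8}.$$

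Consider the event that every block $v$, of any level, satisfies

$$\Big|\sum_{i\in v}(x_i^2-1)\Big|\le\frac{\mu\sqrt{|v|}}4,\qquad
\Big|\sum_{i\in v}(z_i^2-1)\Big|\le\frac{\mu\sqrt{|v|}}4. \tag{6}$$

We use the standard bound $\Pr(|\chi_N^2-N|\ge t)\le2e^{-t^2/(8N)}$ for $0\le t\le N$. It shows that (6) fails with probability at most $4ne^{-\mu^2/128}\le\eta^2$. It remains to show that (6) implies (5).

Under (6), $m\le\mu/(8\sqrt n)+20\mu/n\le1/2$. Thus $|z_i|\le\sqrt{2n}\le R/2\le e^{\beta-m}$, which is the first condition.

For the second, regard the blocks as a tree with the elements as leaves. At leaf $i$, put $F_i=H_i=e^{\beta+f_i}$. For a block $v$ of level $l$, define

$$F_v=1-\frac1{K_l}+\frac1{K_l}\prod_{u\text{ child of }v}F_u,\qquad
H_v=\frac1{K_l}\prod_{u\text{ child of }v}H_u .$$

The two labelings agree at each block independently, with probability $1/K_l$. Hence $F_v$ is the mean of $\prod_{i\in A\cap v}e^{\beta+f_i}$, given agreement at all blocks strictly above $v$. Induction gives

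$$F_v\le H_v\prod_{\text{blocks }u\subseteq v}\Big(1+\frac1{H_u}\Big). \tag{7}$$

For a block $v$ of level $l<k$, condition (6) and the bound on $m$ give

$$\ln H_v\ge N_l\beta+\sum_{i\in v}f_i-T_l
\ge\frac58\mu\sqrt{N_l}-20\mu-1\ge\frac{\mu^2}2\ge\ln n .$$

The event $A\ne\emptyset$ requires agreement at the top block. Applying (7) to its children yields

$$\Phi\le\frac1{K_k}\prod_{u\text{ child of the top}}F_u
\le\Big(1+\frac1n\Big)^nH_{\rm top}\le3e^{\sum_if_i}.$$

Proposition 5 now gives $\Gamma\le C(\ln R)/n$. ∎

Least-squares encoding of these formats does not require enumerating labelings. One rounds each element under each of the $U\le2^{R/8}$ total scales, then minimizes from the leaves upward.

## 5 Error mitigation strategies

### 5.1 Dynamic range without a per-tensor scale

So far the variance has been known. The narrow tensors studied by Fasoli et al. (2026) call for one format that works over a range of variances. It is enough to widen the top scale.

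**Proposition 6.** *Take a nested format with top block size $n$ and distortion $D$, and let $L$ be a positive integer. One can enlarge $\mathcal S_k$, at a cost of at most $\log(Ln^2+1)/n$ bits per element, so that least-squares encoding of $\mathcal N(0,\sigma^2I_n)$ has distortion at most $2^{3/n}\sigma^2D$ for every $\sigma\in[2^{-L},1]$.*

*Proof.* Multiply $\mathcal S_k$ by the set $\{2^{-j/n^2}:0\le j\le Ln^2\}$. Choose $\sigma_0$ in this set with $1\le\sigma_0/\sigma\le2^{1/n^2}$. The density of $\mathcal N(0,\sigma^2I_n)$ is pointwise at most $(\sigma_0/\sigma)^n$ times that of $\mathcal N(0,\sigma_0^2I_n)$. The distortion is therefore at most $2^{1/n}\sigma_0^2D\le2^{3/n}\sigma^2D$. ∎

For $L$ polynomial in $R$, the bound of Theorem 2(b) thus keeps its order throughout the range. No operation involves more than $R^2$ elements.

### 5.2 Crossing scales

The lower bound rests on (4): all help from outside a block passes through a single number. This restriction disappears when the blocks of two layers cross.

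**Theorem 7.** *Let $R\ge R_0$, and let $N$ be an integer with $1000\le N\le R/(12\ln R)$. For some $n\le2^R$, there is a two-layer format on $n$ elements with $N_1=N_2=N$ that fits $R$ and, under least-squares encoding, has*

$$\Gamma\le2^{-cR}.$$

The elements are the edges of a bipartite expander, and the scales sit on its vertices. Every set of at most half the vertices then has a boundary proportional to its size, which is enough to absorb its fluctuations. Appendix D gives the proof. This is an existence result, and we do not give an efficient encoder for this format.

## 6 Conclusions

For Gaussian tensors at high rate, upper scales have a role beyond dynamic range: they let fixed-length blocks share their bit budgets. One scale can do this only for a limited number of blocks. That limit determines the exponents $1,3/2,7/4,\dots$, the corresponding block sizes, and the barrier $R^{-2}$ for all nested formats. Two crossing layers pass the barrier.

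The lower bounds cover the grids and scale sets used in hardware. The upper bounds use a specially constructed grid and closely spaced scales, and we do not claim them for E2M1 elements or absmax selection. The exact logarithmic factors, and numerically useful bounds at four bits, remain open.

## 7 Reproducibility Statement

All results are analytical. Beyond standard facts from probability, information theory and spectral graph theory, the only external result used is the existence of bipartite Ramanujan graphs, stated in Appendix D.

## Appendix A. Theoretical framework: information carried by a scale

We prove Lemma 4. By the central limit theorem, there is $p\in(0,1/10)$ such that

$$\Pr\big(\chi^2_\ell\le\ell-164\sqrt\ell\big)\ge8p$$

for all large $\ell$. Fix this $p$, and then take $\ell_0$ sufficiently large. The hypotheses give $4^{-R}\le D\le1/2$. By Pinsker's inequality, the law of $(Y,Z)$ is within total variation $p$ of $Q=P_Y\otimes\mathcal N(0,I_\ell)$.

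### A.1 Norm of the reconstruction

Consider the three conditions

$$\big|\|X\|^2-\ell\big|\le10\sqrt\ell,\qquad
\big|\|Z\|^2-\ell\big|\le10\sqrt\ell,\qquad
|\langle Y,Z\rangle|\le10\|Y\| .$$

By Chebyshev's inequality, the first fails with probability at most $0.02$. Under $Q$, the other two fail with total probability at most $0.03$. All three therefore hold with true probability at least $0.95-p\ge1/2$.

They imply $\|Y\|\le\|X\|+\sqrt D\|Z\|\le3\sqrt\ell$. Since $\|Y\|^2=\|X\|^2-2\sqrt D\langle Y,Z\rangle-D\|Z\|^2$, the event

$$(1-D)\ell-80\sqrt\ell\le\|Y\|^2\le9\ell \tag{8}$$

has probability at least $1/2$. For large $\ell_0$, it implies $\|Y\|\ge\sqrt\ell/2$.

### A.2 Unusually accurate windows

Let $\mathcal E$ be the event that (8) holds, $\|Z\|^2\le\ell-164\sqrt\ell$, and $\langle Y,Z\rangle\ge0$. Under $Q$, the vector $Y$, the norm of $Z$ and the direction of $Z$ are independent. Hence $Q(\mathcal E)\ge\frac12\cdot8p\cdot\frac12=2p$, and the true probability of $\mathcal E$ is at least $p$.

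Let $\iota(x,y)$ be the logarithm of the ratio of the densities of $\mathcal N(y,DI_\ell)$ and $\mathcal N(0,I_\ell)$ at $x$:

$$\iota(x,y)=\ell(r-\gamma)+\frac{\|x\|^2}2-\frac{\|x-y\|^2}{2D}.$$

On $\mathcal E$,

$$\iota(X,Y)=\ell(r-\gamma)+\frac{\|Y\|^2+2\sqrt D\langle Y,Z\rangle-(1-D)\|Z\|^2}{2}
\ge\ell r+\sqrt\ell-1. \tag{9}$$

### A.3 Rounding the scale

Write $\log s=t+J/P+\theta$, with $t\in\mathbb Z$ and $0\le\theta<1/P$. Put $\tilde Y=2^{-\theta}Y$. On $\mathcal E$ we have $\|Y-\tilde Y\|\le3\sqrt\ell/P$ and $\|Z\|\le\sqrt\ell$. Since $P\sqrt D\ge6\ell$,

$$\iota(X,Y)-\iota(X,\tilde Y)\le\frac{3\ell}{P\sqrt D}+\frac{9\ell}{2P^2D}\le1. \tag{10}$$

Let $\mathcal C_j$ consist of the vectors $2^{t+j/P}v$ with norm in $[\sqrt\ell/4,3\sqrt\ell]$, where $t\in\mathbb Z$ and $v$ is a possible value of $V$. At most four integers $t$ qualify for each $v$, so $|\mathcal C_j|\le4e^{\ell r}$. On $\mathcal E$, we have $\tilde Y\in\mathcal C_J$.

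### A.4 Total information

Define

$$\mathcal A=\Big\{(x,j):\ \iota(x,y)\ge\ell r+\sqrt\ell-2\ \text{ for some }y\in\mathcal C_j\Big\}.$$

By (9) and (10), $\Pr((X,J)\in\mathcal A)\ge p$. For each fixed $y$, we have $\mathbb E\,e^{\iota(X,y)}=1$. Markov's inequality and a union bound give

$$(P_X\otimes P_J)(\mathcal A)\le4e^{2-\sqrt\ell}\le e^{4-\sqrt\ell}.$$

Data processing, applied to the indicator of $\mathcal A$, yields

$$I(X;J)\ge p(\sqrt\ell-4)-\ln2\ge p\sqrt\ell/2$$

once $\ell_0$ is large enough. ∎

## Appendix B. Theoretical framework: construction of the format

We prove Proposition 5. Its hypotheses imply $n\le e^{r/24}$ and $\beta\le r/16$. All estimates below are for sufficiently large $R$.

### B.1 Scale sets and element grid

Set

$$\tau=e^{-r/2},\qquad M=e^{r-\beta},\qquad
\omega=\frac{\sqrt{2\pi}}{(1-1/n)M},\qquad w(x)=\omega e^{x^2/2}.$$

Digit $d$ in layer $l$ represents the scale $\exp(\tau dK_1\cdots K_{l-1})$. The total scale of an element is then $e^{\tau u}$ with $u\in\{0,\dots,U-1\}$, and $u$ determines all $k$ digits. Note that $\tau U\le e^{-3r/8}$.

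Let $a_t=e^{\tau t}$ and $I_t=[a_t,a_{t+1})$. For each integer $t$ with $e^{-r}/2\le a_t\le R$, put $w_t=e^{-\tau U}w(a_t)$ and draw an independent uniform $\theta_t\in[0,1)$. Include in $\mathcal G$ the points of $w_t(\theta_t+\mathbb Z)$ within distance $w_t/2$ of $I_t$, together with their negatives.

There are at most $2re^{r/2}$ such integers $t$, and each contributes at most $2(|I_t|/w_t+2)$ points. Moreover,

$$|I_t|e^{-a_t^2/2}\le e^\tau\int_{I_{t-1}}e^{-x^2/2}\,dx .$$

The number of points is therefore at most

$$e^{2\tau U}\Big(1-\frac1n\Big)M+8re^{r/2}\le\Big(1-\frac1{2n}\Big)M .$$

Add $\lfloor M/(2n)\rfloor$ equally spaced points of $[-R,R]$, endpoints included. Then $|\mathcal G|\le M$, so the format fits $R$ for every outcome of the $\theta_t$.

With all scales equal to one, the added points give element $i$ a squared error of at most

$$\Big(\frac{3Rn}M\Big)^2+(|x_i|-R)_+^2=\frac{9e^{-2r}}{n\eta}+(|x_i|-R)_+^2. \tag{11}$$

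We use this bound whenever the argument below fails.

### B.2 Independent rounding errors

Call $x$ *separated* if $e^{-r}\le|x_i|\le R$ for all $i$, and $\big|\ln|x_i|-\ln|x_j|\big|\ge2\tau U$ for all $i\ne j$. The density of $\ln|X_i|$ is below $1/2$. Thus $X$ fails to be separated with probability at most

$$n\big(e^{-r}+2e^{-R^2/2}\big)+n^2\tau U\le e^{-r/8}\le\eta .$$

Fix a separated $x$. The $nU$ numbers $|x_i|e^{-\tau u}$ lie in distinct intervals $I_t$, all of which were used in B.1. Round each number to the progression of its own interval. The signed errors are $w_t\xi_{i,u}$, where the $\xi_{i,u}$ are independent and uniform on $[-1/2,1/2]$.

Since $a_t\le|x_i|$, we have $e^{\tau u}w_t\le w(x_i)$. Consider a labeling $\lambda$ that gives element $i$ the index $u_i(\lambda)$. It admits a reconstruction with squared error at most $\|\epsilon(\lambda)\|^2$, where

$$\epsilon_i(\lambda)=w(x_i)\,\xi_{i,u_i(\lambda)} .$$

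### B.3 Existence of a good labeling

Let $Z\sim\mathcal N(0,I_n)$, and define

$$G_x=\{z:\ (x,z)\text{ is balanced and }n\le\|z\|^2\le n+1\},\qquad q=\Pr(Z\in G_x).$$

Stirling's formula gives $\Pr(n\le\chi_n^2\le n+1)\sim1/(2\sqrt{\pi n})$, which exceeds $2/n$ for large $n$. By Markov's inequality, the set of $x$ for which $(x,Z)$ is unbalanced with probability above $1/n$ has Gaussian measure at most $n\eta^2\le\eta$. Fix a separated $x$ outside this set. Then $q\ge1/n$.

For $z\in G_x$,

$$\sum_if_i=\frac{n-\|z\|^2}2-2\ln\frac1\eta\le2\ln\eta,$$

so (5) gives $\Phi\le4\eta^2$.

Let $\delta=e^{m-r}/(1-1/n)$, and let $g$ be the density of $\mathcal N(0,\delta^2)$. Direct substitution gives

$$w(x_i)\,g(\delta z_i)=e^{\beta+f_i}. \tag{12}$$

Define

$$\Psi(\lambda)=\mathbf 1\{\epsilon(\lambda)/\delta\in G_x\}\prod_iw(x_i)\,g(\epsilon_i(\lambda)),$$

and let $\bar\Psi$ be its average over all labelings. The first condition in (5) implies $\delta|z_i|\le\omega/2\le w(x_i)/2$ on $G_x$. Hence $\delta G_x$ lies inside the box on which $\epsilon(\lambda)$ is uniform, and $\mathbb E\Psi(\lambda)=q$.

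Take two labelings $\lambda,\lambda'$ with agreement set $A$. If $A=\emptyset$, their errors are independent and $\mathbb E[\Psi(\lambda)\Psi(\lambda')]=q^2$.

Otherwise, drop the indicator from $\Psi(\lambda')$. Its factors outside $A$ are independent of one another and of $\epsilon(\lambda)$, and each has mean at most one. Its factors inside $A$ equal those of $\Psi(\lambda)$. By (12),

$$\mathbb E[\Psi(\lambda)\Psi(\lambda')]\le\mathbb E_Z\Big[\mathbf 1_{Z\in G_x}\prod_{i\in A}e^{\beta+f_i}\Big].$$

Averaging over both labelings gives

$$\mathbb E\bar\Psi^2\le q^2+\mathbb E_Z[\mathbf 1_{Z\in G_x}\Phi]\le q^2+4q\eta^2 .$$

By Chebyshev's inequality, $\Pr(\bar\Psi=0)\le4\eta^2/q\le4n\eta^2\le\eta$. When $\bar\Psi>0$, some labeling has squared error at most $(n+1)\delta^2$.

### B.4 Total error

The three failure events in B.2 and B.3 have total probability at most $3\eta$, over $X$ and the grid. We use (11) on these events, together with $\mathbb E(|X_i|-R)_+^2\le e^{-R^2/2}\le e^{-2r}/n$. The least-squares distortion then satisfies

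$$\mathbb E_{\mathcal G}D\le\Big(1+\frac1n\Big)\mathbb E\,\delta^2+\frac{28}{n}e^{-2r}.$$

Finally,

$$\mathbb E\,e^{2m}=\eta^{-4/n}\,e^{-1}\Big(1-\frac2n\Big)^{-n/2}=\eta^{-4/n}\big(1+O(1/n)\big).$$

Some realization of the grid therefore has $D\le e^{-2r}\eta^{-4/n}(1+C/n)$. Taking logarithms proves Proposition 5. The resulting format is deterministic. ∎

## Appendix C. Optimal exponents and block sizes

### C.1 Lower bound in Theorem 1

Given a nested format, let $l$ be the first index at which (1) holds. Such an index exists, because (1) always holds at the top level. Put $W=C(R+\log N_l)$.

For $j<l$ we have $N_{j+1}<W\sqrt{N_j}$. Hence $N_j\le W^{\alpha_j}$ for all $j\le l$. In particular $\sqrt{N_l}\le C(R+\log N_l)$, which implies $W\le C_1R$ for an absolute constant $C_1\ge1$. Thus

$$N_j\le C_1^2R^{\alpha_j}\quad(j\le l),\qquad
\Gamma\ge\frac c{N_l}\ge\frac{c}{C_1^2}R^{-\alpha_l}, \tag{13}$$

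where the bound on $\Gamma$ uses Theorem 2(a). Since $l\le k$, the lower bound follows.

### C.2 Upper bound in Theorem 1

Let $k_0=\lceil\log\log R\rceil+1$. Then $R^{-\alpha_{k_0}}\le2R^{-2}$, so it suffices to treat $k\le k_0$.

Put $\Lambda=R/(12k\ln R)$. Starting from $N_0=1$, define

$$N_l=N_{l-1}\Big\lfloor\Lambda/\sqrt{N_{l-1}}\Big\rfloor .$$

Stop after $k$ levels, or earlier if the next multiplier would be less than two. For large $R$, these sizes satisfy the hypotheses of Theorem 2(b).

Every completed step has $N_l\ge(\Lambda/2)\sqrt{N_{l-1}}$. An early stop occurs only when the last size exceeds $(\Lambda/2)^2$. In both cases the top block has size at least $(\Lambda/2)^{\alpha_k}$. Therefore

$$\Gamma_k(R)\le Ck^2(\ln R)^3R^{-\alpha_k}\le C'(\ln R)^4R^{-\alpha_k}.\qquad∎$$

### C.3 Proof of Corollary 3

(a) By (13), the first index at which (1) holds must be $k$ for all large $R$. Hence $N_j\le C_1^2R^{\alpha_j}$ for all $j$, and $N_k\ge c/\Gamma\ge R^{\alpha_k-o(1)}$. For $j<k$ we also have $N_j\ge(N_{j+1}/(C_1R))^2$. Since $\alpha_j=2(\alpha_{j+1}-1)$, downward induction gives $N_j\ge R^{\alpha_j-o(1)}$.

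(b) If $N_k>C_1^2R^2$, the first inequality in (13) forces $l\le k-1$. The second then gives the claim. ∎

## Appendix D. Crossing scales on an expander

We prove Theorem 7 using the following result of Marcus, Spielman and Srivastava (2015), obtained by repeated 2-lifts of the complete bipartite graph. For every $N\ge3$ and $j\ge0$, there is an $N$-regular bipartite graph with $N^22^j$ edges whose second-largest adjacency eigenvalue is at most $2\sqrt{N-1}$.

Let $\mathcal V$ be the vertex set. For $S\subseteq\mathcal V$, let $\partial S$ be the set of edges leaving $S$. For $N\ge16$, the spectral bound on cuts gives

$$|\partial S|\ge\big(N-2\sqrt{N-1}\big)\frac{|S|\,|\mathcal V\setminus S|}{|\mathcal V|}
\ge\frac N4\min(|S|,|\mathcal V\setminus S|). \tag{14}$$

### D.1 Parameters

Set $K_1=K_2=\lfloor e^{r/16}\rfloor$ and $\kappa=\ln K_1$. Choose such a graph with $n\in[\frac12e^{\kappa/1000},e^{\kappa/1000}]$ edges, which is possible for large $R$. Its edges are the elements. The edges at each left vertex form a block of layer 1, and those at each right vertex form a block of layer 2.

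Then $U\le e^{r/8}$ and $\beta=2\kappa/N$. For large $R$, the assumptions on $N$ give $\ln R\le\beta\le\kappa/500$ and $N\le\kappa/200$. They also give

$$|\mathcal V|\,\eta^{-2}\le R^4n^7e^{4\beta}\le R^4e^{0.015\kappa}\le e^{\kappa/50}. \tag{15}$$

In particular, $\eta\ge e^{-r/8}$ and $(2/n)\ln(1/\eta)\le1$.

### D.2 Typical inputs

Consider the event that $\sum_{i\ni v}(x_i^2+z_i^2)\le\kappa/10$ at every vertex $v$, the sum being over the edges at $v$. Since $\mathbb E\,e^{\chi^2_{2N}/4}=2^N$, it fails with probability at most

$$|\mathcal V|\,2^Ne^{-\kappa/40}\le|\mathcal V|e^{-\kappa/50}\le\eta^2 .$$

On this event, $\|x\|^2/n\le\kappa/(10N)$. Hence $|m|\le\kappa/(20N)+1=\beta/40+1$. It follows that

$$|z_i|\le\sqrt R\le e^{\beta-m},\qquad
\sum_{i\ni v}|f_i|\le\frac\kappa{10}+N\le\frac\kappa8. \tag{16}$$

The first condition in (5) therefore holds.

### D.3 Overlaps

Let $E(S)$ be the set of edges with both ends in $S$. Two labelings agree on exactly the vertex set $S$ with probability at most $e^{-\kappa|S|}$, and in that case $A=E(S)$. Since $2|E(S)|=N|S|-|\partial S|$,

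$$\Phi\le\sum_{S\ne\emptyset}\exp\Big(-\frac\beta2|\partial S|+\sum_{i\in E(S)}f_i\Big).$$

The term $S=\mathcal V$ equals $e^{\sum_if_i}$. For any other $S$, let $j=\min(|S|,|\mathcal V\setminus S|)$. By (14), $\beta|\partial S|/2\ge\kappa j/4$. There are two cases.

- If $j=|S|$, every edge of $E(S)$ meets $S$. By (16), the term is at most $e^{-\kappa j/8}$.
- If $j=|\mathcal V\setminus S|$, every edge outside $E(S)$ meets $\mathcal V\setminus S$. By (16), the term is at most $e^{-\kappa j/8}e^{\sum_if_i}$.

For each $j$, there are at most $|\mathcal V|^j$ sets of each kind. By (15),

$$\sum_{j\ge1}\big(|\mathcal V|e^{-\kappa/8}\big)^j\le2|\mathcal V|e^{-\kappa/8}\le\eta^2 .$$

Thus $\Phi\le\eta^2+2e^{\sum_if_i}$, and $(x,z)$ is balanced. Proposition 5 gives

$$\Gamma\le\frac{C\kappa}n\le2C\kappa\,e^{-\kappa/1000}\le2^{-cR}$$

for $R\ge R_0$. ∎
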